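# Estimating the Betweenness of Every Vertex of an Unweighted Undirected Graph in Matrix Multiplication Time, with Extensions to Percolation Centrality

Claude

*Autonomous unpublished manuscript*

## Abstract

Seidel's algorithm finds all distances of an unweighted undirected graph in $\tilde O(n^\omega)$ time. We show that the betweenness centrality of every vertex of such a graph can be estimated within a factor $1\pm\epsilon$, with high probability, in $\tilde O(n^\omega/\epsilon^2)$ time. We assume nothing about the diameter, the number of shortest paths or the size of the centralities, and we charge arithmetic by bit length. Every algorithm with a multiplicative guarantee also detects triangles, for which no better exponent is known.

For percolation centrality in the same graphs, we obtain the same bound when the states are independent random variables whose mean absolute deviations are bounded below by a constant. For arbitrary states we give a deterministic $(1\pm\epsilon)$-approximation in $\tilde O(\min\{\lambda n^\omega,n^{(3+\omega)/2}\})$ time, where $\lambda$ is the bit length of the largest shortest path count. In unweighted directed graphs we estimate all betweenness centralities in $\tilde O(\lambda n^\omega/\epsilon^2)$ time.

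## 1 Introduction

The betweenness centrality of a vertex $v$ adds up, over all pairs $(s,t)$, the share of the shortest $s$–$t$ paths that pass through $v$. The percolation centrality of Piraveenan et al. [14] weights each pair according to the contamination states of $s$ and $t$. Brandes' algorithm [4] computes all betweenness centralities of an unweighted graph with $n$ vertices and $m$ edges in $O(nm)$ arithmetic operations, which is cubic on dense graphs.

Distances are known to be much cheaper. In unweighted undirected graphs, Seidel [17] computes all of them in $\tilde O(n^\omega)$ time, where $\omega$ is the exponent of matrix multiplication. Lima, da Silva and Vignatti [11, Section 4] remark that it is unclear whether Seidel's algorithm can be adapted to betweenness or percolation centrality. We take up this question, asking for a small relative error at every vertex.

The sampling algorithms of [6, 11, 15, 16] give additive guarantees, or relative guarantees for sufficiently central vertices. They say little about a vertex that serves only a few pairs. On the algebraic side, Kintali [9] computes all betweenness centralities with $O(n^\omega\,\mathrm{diam}(G))$ unit-cost operations on numbers of unbounded length. Abboud, Grandoni and Vassilevska Williams [1] relate the betweenness of a single vertex to all-pairs shortest paths (APSP) and to the diameter. Through their reductions, the $O(n^{2.9995})$ APSP algorithm of Alman and Vassilevska Williams [2] gives a slightly subcubic bound for weighted graphs with unique shortest paths.

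The closest work is that of Chan, Vassilevska Williams and Xu [5], who take the length of the path counts into account. They give subcubic algorithms for capped, modular and approximate counts in unweighted graphs, and approximate counts yield the betweenness of one given vertex. To our knowledge, their exponents for approximate counts are at least $5/2$ even if $\omega=2$.

The length of the counts is the main obstacle. In a chain of 4-cycles, the table of all shortest path counts already has $\Theta(n^3)$ bits. Floating-point numbers solve this problem for Brandes' algorithm. They do not solve it for fast matrix multiplication, whose subtractions destroy the small entries.

Our main result, Theorem 12, is that matrix multiplication time nevertheless suffices for betweenness. The table lists it with its extensions. All graphs are unweighted, and every row gives a factor $1\pm\epsilon$ at all vertices simultaneously.

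| Measure | Graphs | Time | Theorem |
|---|---|---|---|
| Betweenness | undirected | $\tilde O(n^\omega/\epsilon^2)$, randomized | 12 |
| Percolation, independent states with mean absolute deviation at least $\theta$ | undirected | $\tilde O(n^\omega/(\theta\epsilon^2))$, randomized | 13 |
| Betweenness | directed | $\tilde O(\lambda n^\omega/\epsilon^2)$, randomized | 14 |
| Percolation, arbitrary states | undirected | $\tilde O(\min\{\lambda n^\omega,n^{(3+\omega)/2}\})$, deterministic | 15 |

Here $\lambda$ is the bit length of the largest number of shortest paths between two vertices. The second row covers uniformly random states, as in the experiments of [11]. The third row is $\tilde O(n^\omega/\epsilon^2)$ when the counts are polynomially bounded, although we know of no $\tilde O(n^\omega)$ algorithm for all distances in directed graphs (see [2, 20]). Theorem 16 shows that each of the four problems is at least as hard as triangle detection.

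The proof balances two facts. The counts of paths of length $\ell$ have $\tilde O(\ell)$ bits, and we show that $n/\ell$ searches of depth $\ell$ in an undirected graph can be run together, with exact counts, in $\tilde O(n^\omega)$ time. On the other hand, a vertex on a long shortest path also lies on many of its subpaths. As a result, $\tilde O(n/(\epsilon^2\ell))$ random sources suffice for the pairs at distance about $\ell$, even at vertices of very small centrality. The sample shrinks at the rate at which the numbers grow.

Several ingredients are classical. We use region growing [3], elimination in the style of nested dissection [12], hubs at geometric scales [19, 20], and the reduction of undirected distances modulo a small number [17, 18]. Our estimator divides the contribution of a pair between its ends by the linear scaling of Geisberger, Sanders and Schultes [7]. The new steps are the batched counting theorem (Theorem 4) and the scale-by-scale sampling that turns linear scaling into a relative guarantee.

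## 2 Preliminaries

### 2.1 Graphs and centralities

Graphs are simple and unweighted, with $n\ge3$ vertices. An undirected edge is treated as two opposite arcs. Let $d(s,t)$ be the distance from $s$ to $t$, and let $\sigma_{st}$ be the number of shortest $s$–$t$ paths, with $\sigma_{ss}=1$. Let $\lambda$ be the bit length of $\max_{s,t}\sigma_{st}$. Put
$$f_v(s,t)=\frac{\sigma_{sv}\sigma_{vt}}{\sigma_{st}}\quad\text{if } v\notin\{s,t\}\text{ and } d(s,v)+d(v,t)=d(s,t)<\infty,$$
and $f_v(s,t)=0$ otherwise.

**Definition 1.** For pair weights $\kappa:V^2\to[0,1]$, let
$$P_\kappa(v)=\sum_{s,t}\kappa(s,t)f_v(s,t).$$
The *betweenness centrality* $B(v)$ is $P_\kappa(v)$ for $\kappa\equiv1$. Given states $x_v\in[0,1]$, the *percolation centrality* is
$$p(v)=\frac{P_\kappa(v)}{\sum_{s,t\ne v}\kappa(s,t)},\qquad \kappa(s,t)=\max\{x_s-x_t,0\},$$
with $p(v)=0$ if the denominator vanishes.

States and pair weights are binary fractions of $O(\log n)$ bits. Throughout, $0<\epsilon,\delta\le1$. An *$\epsilon$-estimate* of $a\ge0$ is a number in $[(1-\epsilon)a,(1+\epsilon)a]$.

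All the denominators in Definition 1 can be computed exactly in $O(n^2)$ time, so it suffices to estimate $P_\kappa$. Further normalizing factors, such as the one in [11], do not affect relative errors. In an undirected graph $f_v$ is symmetric, so $p(v)$ is unchanged if we use the symmetric weights $\kappa(s,t)=|x_s-x_t|$.

### 2.2 Matrix multiplication and concentration

We work on a word RAM with $O(\log n)$-bit words. The notation $\tilde O$ hides factors polylogarithmic in $n$ and in the inverses of the accuracy and confidence parameters.

Fix a constant $\omega\in[2,3]$ such that $h\times h$ matrices of $c$-bit integers can be multiplied in $\tilde O(h^\omega c)$ time. Any constant above the matrix multiplication exponent in characteristic zero has this property. That exponent is below $2.372$, and a recent preprint [13] bounds it by $9/4$. Our proofs do not depend on its value.

By Kronecker substitution, an $h\times h$ matrix can be multiplied by an $h\times N$ matrix in time
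$$\tilde O\big((1+N/h)\,h^\omega Dc\big) \tag{1}$$
when the entries are polynomials of degree $O(D)$ with nonnegative $\tilde O(c)$-bit coefficients.

We use the following form of Bernstein's inequality.

**Fact 2.** Let $Z$ be a sum of independent random variables in $[0,\rho]$, with $\mathbb EZ\le\mu$. For $0<a\le\mu$,
$$\Pr(|Z-\mathbb EZ|>a)\le2\exp\big(-a^2/(3\rho\mu)\big).$$

## 3 Matrix multiplication and shortest path counts

In this section $\ell=2^L$, where $0\le L\le\lceil\lg n\rceil$.

**Definition 3.** A *potential* is a map $\phi:V\to\{0,\dots,\ell\}$ with $\phi(w)\le\phi(u)+1$ for every arc $(u,w)$. A walk from $u$ to $w$ is *tight* if its length is $\phi(w)-\phi(u)$. Let $S^\phi(u,w)$ be the number of tight walks from $u$ to $w$.

A walk is tight exactly when all its arcs are tight. Tight walks are shortest paths of length at most $\ell$. Thus $S^\phi(u,w)=\sigma_{uw}$ if $d(u,w)=\phi(w)-\phi(u)$, and $S^\phi(u,w)=0$ otherwise.

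Each of the two passes of Brandes' algorithm amounts to multiplying a vector by such a matrix. The difficulty in running many passes together is that every source has its own potential, and hence its own matrix.

**Theorem 4.** Let $\phi_1,\dots,\phi_k$ be potentials and let $y_1,\dots,y_k\in\{0,\dots,2^b\}^V$, where $b\ge1$.

(a) If $G$ is undirected, the vectors $\min\{2^b,S^{\phi_a}y_a\}$, with the minimum taken entrywise, can be computed deterministically in $\tilde O(n^\omega+kb\,n^{\omega-1})$ time.

(b) If $G$ is directed and $0<\eta\le1/2$, then with probability at least $1-\delta$ we can compute vectors $\min\{2^b,T^{\phi_a}y_a\}$ in $\tilde O(n^\omega+k\ell b\,n^{\omega-1})$ time. Here each $T^\phi$ is an integer matrix with $(1-\eta)S^\phi\le T^\phi\le S^\phi$ entrywise.

We prove the theorem through three lemmas. Given nested sets of *hubs* $V=H_0\supseteq H_1\supseteq\dots\supseteq H_{\lceil\lg n\rceil}$, call a shortest path *regular* if, for every $i$, each of its subpaths of length greater than $2^i$ has an internal vertex in $H_i$.

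**Lemma 5.** In $\tilde O(n^2)$ time we can choose hubs with $|H_i|=\tilde O(n/2^i)$ and the following property.

(a) If $G$ is undirected, every shortest path is regular. The choice is deterministic.

(b) If $G$ is directed, at least $(1-\eta)\sigma_{uw}$ of the shortest $u$–$w$ paths are regular, for all $u,w$. The choice succeeds with probability at least $1-\delta$.

*Proof.* For each $j=1,2,4,\dots,2^{\lceil\lg n\rceil}$ we choose a set $Z_j$ of size $\tilde O(n/j)$, with $Z_1=V$. We then put $H_i=\bigcup_{j\ge2^i}Z_j$.

(a) Let $\gamma=8\ln n/j$. If $\gamma>1$, take $Z_j=V$. Otherwise repeat the following step until no vertex remains. Pick a remaining vertex, and let $C_r$ be the ball of radius $r$ around it in the remaining graph. Find the first $r$ with $|C_{r+1}|\le(1+\gamma)|C_r|$. Add $C_{r+1}\setminus C_r$ to $Z_j$ and delete $C_{r+1}$.

The chosen balls are disjoint, so $|Z_j|\le\gamma n$. Since $(1+\gamma)^r\le n$, we have $r\le2\ln n/\gamma=j/4$. Each component of $G-Z_j$ lies in one chosen ball $C_r$, so its vertices are at distance at most $j/2<j-1$ from each other in $G$. The first and last internal vertices of a shortest path of length greater than $j$ are at distance at least $j-1$. Hence some internal vertex of that path lies in $Z_j$.

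(b) Let $N=n/(\eta\delta)$. Put each vertex in $Z_j$ independently with probability $\min\{1,12\ln N/j\}$. By Fact 2, all the sets satisfy $|Z_j|\le24n\ln N/j$, except with probability at most $2nN^{-2}\le\delta/2$.

An irregular path has, for some $j$, a run of $j$ consecutive vertices outside $Z_j$. A fixed shortest path is therefore irregular with probability at most $n^2N^{-12}$. By Markov's inequality and a union bound, the probability that some pair has an irregular fraction above $\eta$ is at most $n^4N^{-12}/\eta\le\delta/2$. ∎

We next eliminate the vertices level by level, in a way that does not depend on the potential. Keep $H_0,\dots,H_L$ and set $H_{L+1}=\emptyset$. Let $A$ be the adjacency matrix, let $\xi$ be an indeterminate, and put $W_0=\xi A$. For $i=0,\dots,L$, write $F=H_i\setminus H_{i+1}$ and $H=H_{i+1}$, and define
$$
\begin{aligned}
K_i&=\sum_{r\ge0}W_i[F,F]^r, & X_i&=K_iW_i[F,H],\\
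Y_i&=W_i[H,F]K_i, & W_{i+1}&=W_i[H,H]+W_i[H,F]K_iW_i[F,H].
\end{aligned}\tag{2}
$$
In all four matrices we discard the terms of degree greater than $2^{i+1}$.

For a polynomial matrix $M$ indexed by vertices, let $M^\phi(u,w)$ be the coefficient of $\xi^{\phi(w)-\phi(u)}$ in $M(u,w)$. Starting from the empty matrix $T_{L+1}^\phi$, define matrices on $H_i\times H_i$, in blocks indexed by $F$ and $H$, by
$$
T_i^\phi=\begin{pmatrix}K_i^\phi&0\\0&0\end{pmatrix}
+\begin{pmatrix}X_i^\phi\\ I\end{pmatrix}T_{i+1}^\phi\begin{pmatrix}Y_i^\phi& I\end{pmatrix}.\tag{3}
$$
Put $T^\phi=T_0^\phi$.

**Lemma 6.** The matrices (2) can be computed in $\tilde O(n^\omega)$ time. For every potential $\phi$, the entry $T^\phi(u,w)$ counts a set of tight $u$–$w$ walks that includes all the regular ones.

*Proof.* Suppose first that no terms are discarded. Cutting walks at their visits to $H_i$ shows, by induction on $i$, that the matrices are the generating functions by length of the following walks:

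- $W_i$: walks of positive length with no internal vertex in $H_i$;
- $K_i$: walks, possibly of length zero, that avoid $H_{i+1}$;
- $X_i$: walks that meet $H_{i+1}$ only at their last vertex;
- $Y_i$: walks that meet $H_{i+1}$ only at their first vertex.

A walk between vertices of $H_i$ either avoids $H_{i+1}$ or splits uniquely at its first and last visits to $H_{i+1}$. It is tight exactly when its pieces are. Hence (3) counts each tight walk once.

Discarding terms only removes walks from this count. A walk is removed only if, for some $i$, it has a subwalk of length greater than $2^{i+1}$ with no internal vertex in $H_{i+1}$. For a tight walk this is impossible when $i=L$, and it contradicts regularity when $i<L$.

For the running time, let $j=2^i$. Since $W_i$ has no constant terms, $K_i$ is the truncation of $\prod_{a=0}^{i+1}(I+W_i[F,F]^{2^a})$. Level $i$ therefore needs $O(\log n)$ products, each followed by truncation. The matrices have dimension $\tilde O(n/j)$ and degree at most $2j$. Their coefficients count distinct walks, so they are at most $n^{2j}$. By (1), each product costs $\tilde O((n/j)^\omega j^2)\le\tilde O(n^\omega)$. ∎

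**Lemma 7.** Let $M$ be one of $K_i,X_i,Y_i$, with every coefficient above $2^b$ replaced by $2^b$. All the vectors $M^{\phi_a}y_a$ can be computed within the time bounds of Theorem 4.

*Proof.* Let $j=2^i$, $D=2j$ and $c=\min\{j,b\}$. Pad $M$ to a square matrix of dimension $h=\tilde O(n/j)$. Its degree is at most $D$ and its coefficients have $\tilde O(c)$ bits. We encode each pair $(\phi,y)$ by $g$ polynomial columns.

If $G$ is undirected, then $g=1$. Work modulo $\xi^{2D+1}-1$ and put $\hat y(w)=y(w)\xi^{-\phi(w)}$. A term $\xi^e$ of $M(u,w)$ contributes to the coefficient of $\xi^{-\phi(u)}$ in $(M\hat y)(u)$ exactly when
$$e-\phi(w)+\phi(u)\equiv0\pmod{2D+1}.$$
The term comes from a walk of length $e\le D$. Since the walk can be reversed, $|\phi(w)-\phi(u)|\le e$. The left side therefore lies in $[0,2D]$, and the congruence is an equality. So this coefficient is $(M^\phi y)(u)$.

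If $G$ is directed, we use one column for each integer $0\le q\le\ell/D$, so $g=O(\ell)$. Put $\hat y_q(w)=y(w)\xi^{(q+2)D-\phi(w)}$ if $qD\le\phi(w)<(q+2)D$, and $\hat y_q(w)=0$ otherwise. For $q=\lfloor\phi(u)/D\rfloor$, this window contains every $w$ with $M^\phi(u,w)\ne0$. Hence $(M^\phi y)(u)$ is the coefficient of $\xi^{(q+2)D-\phi(u)}$ in $(M\hat y_q)(u)$.

In both cases the left factor $M$ is now the same for all potentials. Split the entries of each $y_a$ into $O(b/c)$ digits of $c$ bits, and give each digit position its own columns. There are $O(kgb/c)$ columns in total. By (1), and since $c\le j$ and $\omega\ge2$, the product costs
$$\tilde O\big(h^\omega jc+kgb\,j\,h^{\omega-1}\big)\le\tilde O\big(n^\omega+kgb\,n^{\omega-1}\big).$$
Recombining the digits takes $\tilde O(knb)$ time. ∎

*Proof of Theorem 4.* By Lemmas 5 and 6, we have $T^\phi=S^\phi$ in case (a) and $(1-\eta)S^\phi\le T^\phi\le S^\phi$ in case (b), for all potentials at once.

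To apply $T_i^\phi$ to $y=(y_F,y_H)$, compute $z=T_{i+1}^\phi(Y_i^\phi y_F+y_H)$ recursively and return $(K_i^\phi y_F+X_i^\phi z,\ z)$. Doing this for all $k$ vectors together takes three calls to Lemma 7 per level.

We cap all coefficients and intermediate values at $2^b$. For nonnegative integers, capping the operands of a sum or product does not change the capped result. The output is therefore $\min\{2^b,T^{\phi_a}y_a\}$. ∎

We can now carry out both passes of Brandes' algorithm from many sources at once.

**Theorem 8.** Let $Q$ be a set of $k$ sources. For $s\in Q$ and $d(s,t)\le\ell$, let $a(s,t)\in[0,1]$ be a quotient of $O(\log n)$-bit integers, computable in $\tilde O(1)$ time from $s$, $t$ and $d(s,t)$. Put
$$\Delta_s(v)=\sum_{t:\,d(s,t)\le\ell}a(s,t)f_v(s,t).$$
The values $\min\{d(s,v),\ell+1\}$ and $\epsilon$-estimates of $\Delta_s(v)$, for all $s\in Q$ and $v\in V$, can be computed

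(a) deterministically in $\tilde O(n^\omega+k\min\{\ell,\lambda\}\,n^{\omega-1})$ time if $G$ is undirected;

(b) with probability at least $1-\delta$ in $\tilde O(n^\omega+k\ell\lambda\,n^{\omega-1})$ time if $G$ is directed.

The algorithm need not know $\lambda$.

*Proof.* *Distances.* In case (a), run Seidel's algorithm on each component. In case (b), it suffices to find the Boolean row vectors $e_s(I+A)^r$ for $s\in Q$ and $0\le r<2\ell$. We use doubling, as in [8]. Multiplying the rows with $r<2^i$ by $(I+A)^{2^i}$ gives those with $2^i\le r<2^{i+1}$. This costs $\tilde O(n^\omega+k\ell n^{\omega-1})$.

*Forward pass.* Put $\eta=\epsilon/3$ and $\phi_s(v)=\min\{d(s,v),\ell\}$. Then $\phi_s$ is a potential of $G$, and $\ell-\phi_s$ is a potential of the reversed graph. Apply Theorem 4 in the reversed graph to these potentials and the unit vectors $e_s$. Try $b=1,2,4,\dots$ until no output reaches the cap.

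Since $\sigma_{sv}\le n^\ell$ when $d(s,v)\le\ell$, we stop with $b=O(\min\{\lambda,\ell\log n\})$. We obtain numbers $\tilde\sigma_{sv}\in[(1-\eta)\sigma_{sv},\sigma_{sv}]$ for $d(s,v)\le\ell$, and zeros elsewhere.

*Backward pass.* Put $y_s(t)=\lfloor2^{b'}a(s,t)/\tilde\sigma_{st}\rfloor$ if $d(s,t)\le\ell$, and $y_s(t)=0$ otherwise. Choose $b'=b+O(\log(n/\eta))$ so that every nonzero quotient is at least $1/\eta$. Rounding then changes each quotient by a factor in $[1-\eta,1]$.

For $d(s,t)\le\ell$, the entry $S^{\phi_s}(v,t)$ equals $\sigma_{vt}\le\sigma_{st}$ if $v$ lies on a shortest $s$–$t$ path, and is zero otherwise. The entries of $z_s=T^{\phi_s}y_s$ are therefore at most $2n2^{b'}$. So Theorem 4, with $b'+O(\log n)$ bits, computes $z_s$ without reaching the cap.

Output $0$ for $v=s$. The diagonal of $T^{\phi_s}$ consists of ones, so for $v\ne s$ we can output
$$2^{-b'}\tilde\sigma_{sv}\big(z_s(v)-y_s(v)\big)=\sum_{t\ne v}2^{-b'}\tilde\sigma_{sv}\,T^{\phi_s}(v,t)\,y_s(t).$$
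The subtraction is exact. Each term with $d(s,t)\le\ell$ equals $a(s,t)f_v(s,t)$ times a factor in $[(1-\eta)^3,(1-\eta)^{-1}]\subseteq[1-\epsilon,1+\epsilon]$, and the other terms vanish. The entrywise arithmetic costs $\tilde O(knb)$, so the time bounds follow from Theorem 4. ∎

## 4 Approximation to the betweenness and percolation centralities

We first bound how much of a centrality can come from one distant source. Define
$$\Gamma_\kappa(v)=\max_{s:\,d(s,v)<\infty}\ d(s,v)\sum_t\kappa(s,t)f_v(s,t).$$
Suppose $s\ne v$ reaches $v$. For $w\ne v$, let $g_{sv}(w)$ be the fraction of the shortest $s$–$v$ paths that contain $w$. Each such path has $d(s,v)$ vertices other than $v$, so $\sum_{w\ne v}g_{sv}(w)=d(s,v)$.

**Lemma 9.** In every directed or undirected graph, $f_v(w,t)\ge g_{sv}(w)f_v(s,t)$. Consequently $\Gamma_\kappa(v)\le B(v)$.

*Proof.* If the right side is positive, some shortest $s$–$t$ path visits $w$ and then $v$, and $v\ne t$. In that case
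$$g_{sv}(w)f_v(s,t)=\frac{\sigma_{sw}\sigma_{wv}\sigma_{vt}}{\sigma_{st}}=\frac{\sigma_{sw}\sigma_{wt}}{\sigma_{st}}\,f_v(w,t)\le f_v(w,t).$$
Summing over $w$ and $t$ gives $d(s,v)\sum_tf_v(s,t)\le B(v)$. Since $\kappa\le1$, the second claim follows. ∎

For $\ell=2,4,\dots,2^{\lceil\lg n\rceil}$, put
$$J_{s,\ell}(v)=\sum_{t:\ \ell/2<d(s,t)\le\ell}\frac{d(s,v)}{d(s,t)}\,\kappa(s,t)f_v(s,t),\qquad P^\to_\kappa(v)=\sum_{s,\ell}J_{s,\ell}(v),$$
omitting the terms with $f_v(s,t)=0$. By definition,
$$0\le J_{s,\ell}(v)\le2\Gamma_\kappa(v)/\ell.\tag{4}$$
Let $P^\leftarrow_\kappa$ be the quantity $P^\to$ for the reversed graph and the transposed weights. Since $d(s,v)+d(v,t)=d(s,t)$ whenever $f_v(s,t)>0$,
$$P_\kappa=P^\to_\kappa+P^\leftarrow_\kappa.\tag{5}$$
If $G$ is undirected and $\kappa$ is symmetric, the two summands are equal.

### 4.1 Algorithm description and analysis

Algorithm 1 samples the sources for scale $\ell$ at a rate proportional to $1/\ell$. The parameter $\Lambda$ controls oversampling, and $\Lambda=1$ will suffice for betweenness.

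> **Algorithm 1:** ScaleSampling$(G,\kappa,\Lambda,\epsilon,\delta)$
>
> **Data:** an undirected graph $G$, symmetric weights $\kappa$, and parameters $\Lambda\ge1$, $\epsilon$, $\delta$.
> **Result:** an approximation $\tilde P(v)$ to $P_\kappa(v)$ for every $v$.
>
> 1. Let $r$ be the least power of two with $r\ge384\,\Lambda\epsilon^{-2}\ln(8n/\delta)$.
> 2. For each $\ell=2,4,\dots,2^{\lceil\lg n\rceil}$, put each vertex in $Q_\ell$ independently with probability $q_\ell=\min\{1,r/\ell\}$.
> 3. If $|Q_\ell|>2nr/\ell$ for some $\ell$, report failure.
> 4. For each $\ell$, compute $(\epsilon/4)$-estimates $\tilde J_{s,\ell}(v)$ of $J_{s,\ell}(v)$ for all $s\in Q_\ell$ and $v\in V$.
> 5. Set $\tilde Z(v)=\sum_\ell q_\ell^{-1}\sum_{s\in Q_\ell}\tilde J_{s,\ell}(v)$.
> 6. Return $\tilde P=2\tilde Z$.

**Theorem 10.** With probability at least $1-\delta$, Algorithm 1 returns values satisfying, for all $v$,
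$$|\tilde P(v)-P_\kappa(v)|\le\epsilon\max\{P_\kappa(v),\ \Gamma_\kappa(v)/\Lambda\}.$$

*Proof.* We have $\mathbb E|Q_\ell|\le nr/\ell$ and $nr/\ell\ge r/2$. By Fact 2, line 3 reports failure with probability at most $2ne^{-r/6}\le\delta/2$.

Fix $v$ and let $\mu=\max\{P_\kappa(v),\Gamma_\kappa(v)/\Lambda\}$. If $\mu=0$, every term is zero and the output is exact. Otherwise, let $Z(v)$ be the sum in line 5 with $J$ in place of $\tilde J$. Its mean is $P^\to_\kappa(v)\le\mu$.

The terms with $q_\ell=1$ are constant. By (4), the remaining terms are independent variables in $[0,2\Lambda\mu/r]$. Fact 2 gives
$$\Pr\big(|Z(v)-P^\to_\kappa(v)|>\epsilon\mu/8\big)\le2\exp\Big(-\frac{\epsilon^2r}{384\Lambda}\Big)\le\frac{\delta}{4n}.$$
Outside this event $Z(v)\le9\mu/8$, and hence
$$|\tilde Z(v)-P^\to_\kappa(v)|\le\frac{\epsilon\mu}{8}+\frac\epsilon4\cdot\frac{9\mu}{8}<\frac{\epsilon\mu}{2}.\tag{6}$$
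Since $P_\kappa=2P^\to_\kappa$, a union bound over $v$ completes the proof. ∎

**Theorem 11.** Algorithm 1 runs in $\tilde O(\Lambda n^\omega/\epsilon^2)$ time.

*Proof.* In line 4, apply Theorem 8(a) with $a(s,t)=\kappa(s,t)/d(s,t)$ for $\ell/2<d(s,t)\le\ell$, and $a(s,t)=0$ otherwise. Then $J_{s,\ell}(v)=d(s,v)\Delta_s(v)$ if $d(s,v)\le\ell$, and $J_{s,\ell}(v)=0$ otherwise.

Since $|Q_\ell|\,\ell\le2nr$, each of the $O(\log n)$ scales costs $\tilde O(rn^\omega)$. Line 5 adds binary fractions of total length $\tilde O(rn^2)$. ∎

Our main result follows.

**Theorem 12.** In every unweighted undirected graph, $\epsilon$-estimates of the betweenness centralities of all vertices can be computed, with probability at least $1-\delta$, in $\tilde O(n^\omega/\epsilon^2)$ time.

*Proof.* Take $\kappa\equiv1$ and $\Lambda=1$ in Theorems 10 and 11. By Lemma 9, the maximum in Theorem 10 is $B(v)$. ∎

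For arbitrary percolation states, the same argument gives $P_\kappa(v)$ with error at most $\epsilon B(v)$ in the same time. For random states the error becomes relative.

**Theorem 13.** Fix an unweighted undirected graph. Let the states be independent, with $\mathbb E|x_w-a|\ge\theta>0$ for every vertex $w$ and every $a\in[0,1]$. Given $\theta$, we can compute $\epsilon$-estimates of all percolation centralities in $\tilde O(n^\omega/(\theta\epsilon^2))$ time. The success probability, over the states and the algorithm, is at least $1-\delta$.

Uniform states satisfy the hypothesis with constant $\theta$. So do binary states whose infection probabilities are bounded away from $0$ and $1$.

*Proof.* Let $\kappa(s,t)=|x_s-x_t|$ and $\Lambda=(12/\theta)\ln(4n^3/\delta)$. By Theorems 10 and 11, applied with $\delta/2$, it suffices to show that $\Gamma_\kappa\le\Lambda P_\kappa$ at all vertices with probability at least $1-\delta/2$.

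Consider a triple with $f_v(s,t)>0$ and $d(s,v)\ge\Lambda$. The vertex $t$ is farther from $s$ than $v$ is, so $g_{sv}(t)=0$. Conditioned on $x_t$, the sum $\sum_wg_{sv}(w)\kappa(w,t)$ has independent terms in $[0,1]$ and mean at least $\theta d(s,v)$. By Fact 2, it is at least $\theta d(s,v)/2$, except with probability at most $2e^{-\theta\Lambda/12}=\delta/(2n^3)$. Suppose this bound holds for all such triples.

If $d(s,v)\ge\Lambda$, Lemma 9 gives
$$P_\kappa(v)\ge\sum_tf_v(s,t)\sum_wg_{sv}(w)\kappa(w,t)\ge\frac\theta2\,d(s,v)\sum_t\kappa(s,t)f_v(s,t),$$
and $2/\theta\le\Lambda$. If $d(s,v)<\Lambda$, then $d(s,v)\sum_t\kappa(s,t)f_v(s,t)\le\Lambda P_\kappa(v)$, because the sum is part of $P_\kappa(v)$. ∎

### 4.2 Directed graphs and arbitrary states

**Theorem 14.** In every unweighted directed graph, $\epsilon$-estimates of the betweenness centralities of all vertices can be computed, with probability at least $1-\delta$, in $\tilde O(\lambda n^\omega/\epsilon^2)$ time.

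*Proof.* Run lines 1–5 of Algorithm 1 on $G$ and on its reverse, with $\kappa\equiv1$, $\Lambda=1$ and confidence parameter $\delta/4$. Implement line 4 by Theorem 8(b), with confidence parameter $\delta/(4n)$ at each scale. Each scale costs $\tilde O(r\lambda n^\omega)$.

The derivation of (6) does not use symmetry, and $\mu=B(v)$ by Lemma 9. The two runs therefore approximate the two summands of (5), each within $\epsilon B(v)/2$. Return their sum. ∎

The next algorithm is deterministic, and its running time depends only polylogarithmically on $1/\epsilon$.

**Theorem 15.** In every unweighted undirected graph, and for arbitrary pair weights $\kappa$, $\epsilon$-estimates of all $P_\kappa(v)$ can be computed deterministically in $\tilde O(\min\{\lambda n^\omega,n^{(3+\omega)/2}\})$ time. In particular, this holds for percolation centrality with arbitrary states.

*Proof.* We give one algorithm for each bound and interleave them. The first is Theorem 8(a) with $Q=V$, $a=\kappa$ and $\ell=2^{\lceil\lg n\rceil}$.

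For the second, let $\ell=2^L$ be the least power of two that is at least $n^{(3-\omega)/2}$. Theorem 8(a) handles the pairs at distance at most $\ell$ in $\tilde O(\ell n^\omega)$ time. Call the other connected pairs *far*. By Lemma 5(a), every shortest path of a far pair meets $H=H_L$. We classify these paths by their first vertex $h\in H$.

Let $D_h$ be the shortest path DAG rooted at $h$, and obtain $D'_h$ from it by deleting $H\setminus\{h\}$. Then $\sigma_{ht}$ is the number of $h$–$t$ paths in $D_h$. Let $\tau_{hs}$ be the number of $h$–$s$ paths in $D'_h$, which is zero if $s$ was deleted. Write $h\in[s,t]$ when $d(s,h)+d(h,t)=d(s,t)$. Using only far pairs $(s,t)$, compute
$$
\sigma_{st}=\sum_{h\in H\cap[s,t]}\tau_{hs}\sigma_{ht},\qquad
\alpha_h(s)=\sum_{t:\,h\in[s,t]}\frac{\kappa(s,t)\sigma_{ht}}{\sigma_{st}},\qquad
\beta_h(t)=\sum_{s:\,h\in[s,t]}\frac{\kappa(s,t)\tau_{hs}}{\sigma_{st}}.
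$$

The paths with first hub $h$ contribute to $P_\kappa(h)$ the sum of $\kappa(s,t)\tau_{hs}\sigma_{ht}/\sigma_{st}$ over the far pairs with $h\in[s,t]\setminus\{s,t\}$.

To a vertex $v\ne h$ they contribute $\tau_{hv}R'_h(v)+\sigma_{hv}R_h(v)$, where
$$R'_h(v)=\sum_{(v,w)\in D'_h}\big(\alpha_h(w)+R'_h(w)\big),\qquad R_h(v)=\sum_{(v,w)\in D_h}\big(\beta_h(w)+R_h(w)\big).$$
Indeed, $R'_h(v)$ sums $\alpha_h(s)$ over the paths of positive length in $D'_h$ from $v$ to any $s$. So the first term accounts for the paths on which $v$ is internal and precedes $h$. In the same way, the second accounts for those on which $v$ is internal and follows $h$.

All of this takes $O(n^2)$ operations per hub, and $\tilde O(n^3/\ell)$ in total. The operations are additions of nonnegative numbers together with a constant number of rounds of multiplications and divisions. Floating-point arithmetic with $O(\log(n/\epsilon))$ bits therefore gives relative error at most $\epsilon$. The total time is $\tilde O(\ell n^\omega+n^3/\ell)=\tilde O(n^{(3+\omega)/2})$. ∎

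## 5 A conditional lower bound

A vertex of an unweighted undirected graph has betweenness zero exactly when its neighbors form a clique. Kratsch and Spinrad [10] related such simplicial vertices to triangle detection. We include the short reduction in the form that we need.

**Theorem 16.** Let $\gamma\ge2$. Suppose an $O(n^\gamma)$-time algorithm determines which vertices have positive betweenness in undirected graphs of diameter at most two. Then triangles in $N$-vertex graphs can be detected in $O(N^\gamma)$ time, with the same success probability. The same holds for percolation centrality with pairwise distinct states.

*Proof.* Given a graph $G_0$, start from its complement. For each vertex $u$, add a vertex $u'$ adjacent to the neighbors of $u$ in $G_0$. Finally, add one vertex adjacent to all others.

The vertex $u'$ is internal to a shortest path exactly when it has two nonadjacent neighbors. This happens exactly when $u$ lies in a triangle of $G_0$. With distinct states, $|x_s-x_t|>0$ for all $s\ne t$, so $p(u')>0$ if and only if $B(u')>0$. ∎

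An $\epsilon$-estimate with $\epsilon<1$ distinguishes zero from nonzero. The graphs above have $\lambda=O(\log n)$, and uniform states with $\lceil4\lg n\rceil$ bits are distinct with high probability. Hence the factor $n^\omega$ in Theorems 12–15 cannot be improved polynomially, at the true exponent of matrix multiplication, unless triangles can be detected polynomially faster than matrices can be multiplied.

## 6 Conclusion

In unweighted undirected graphs, all betweenness centralities can be estimated to any fixed relative accuracy within the time of Seidel's distance algorithm, up to logarithmic factors. The same holds for percolation centrality when the states are independent with deviations bounded below, or when the path counts are polynomially bounded. These results are asymptotic, and they improve on $O(nm)$ only when $m$ exceeds roughly $n^{\omega-1}$.

For graphs with very large path counts, we have not reached $\tilde O(n^\omega)$ time in three cases: relative error for arbitrary percolation states, relative error in directed graphs, and a polylogarithmic dependence on $1/\epsilon$. We leave these open.

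## References

[1] A. Abboud, F. Grandoni, V. Vassilevska Williams. Subcubic equivalences between graph centrality problems, APSP, and diameter. *ACM Trans. Algorithms* 19(1), 2023.

[2] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] B. Awerbuch. Complexity of network synchronization. *J. ACM* 32(4), 1985.

[4] U. Brandes. A faster algorithm for betweenness centrality. *J. Math. Sociology* 25(2), 2001.

[5] T. M. Chan, V. Vassilevska Williams, Y. Xu. Algorithms, reductions and equivalences for small weight variants of all-pairs shortest paths. *ICALP*, 2021.

[6] A. Cruciani, L. Pellegrina. Fast percolation centrality approximation with importance sampling. arXiv:2509.11454, 2025.

[7] R. Geisberger, P. Sanders, D. Schultes. Better approximation of betweenness centrality. *ALENEX*, 2008.

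[8] W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.* 36, 1985.

[9] S. Kintali. Betweenness centrality: algorithms and lower bounds. arXiv:0809.1906, 2008.

[10] D. Kratsch, J. Spinrad. Between $O(nm)$ and $O(n^\alpha)$. *SIAM J. Comput.* 36(2), 2006.

[11] A. M. de Lima, M. V. G. da Silva, A. L. Vignatti. Estimating the percolation centrality of large networks through pseudo-dimension theory. arXiv:1910.00494, 2019.

[12] R. J. Lipton, D. J. Rose, R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.* 16(2), 1979.

[13] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[14] M. Piraveenan, M. Prokopenko, L. Hossain. Percolation centrality: quantifying graph-theoretic impact of nodes during percolation in networks. *PLoS ONE* 8(1), 2013.

[15] M. Riondato, E. M. Kornaropoulos. Fast approximation of betweenness centrality through sampling. *Data Min. Knowl. Discov.* 30(2), 2016.

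[16] M. Riondato, E. Upfal. ABRA: approximating betweenness centrality in static and dynamic graphs with Rademacher averages. *ACM Trans. Knowl. Discov. Data* 12(5), 2018.

[17] R. Seidel. On the all-pairs-shortest-path problem in unweighted undirected graphs. *J. Comput. Syst. Sci.* 51(3), 1995.

[18] A. Shoshan, U. Zwick. All pairs shortest paths in undirected graphs with integer weights. *FOCS*, 1999.

[19] R. Yuster, U. Zwick. Answering distance queries in directed graphs using fast matrix multiplication. *FOCS*, 2005.

[20] U. Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. *J. ACM* 49(3), 2002.
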